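# A short proof of the corridor theorem for bounded function classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik and Chervonenkis [2] characterized uniform convergence of means to expectations for a bounded class of functions $Q(x,\alpha)$ by the growth of its $\varepsilon$-entropy. When entropy is measured by volume, the condition is that the asymptotic entropy per symbol $C(\varepsilon)$ take its least value $\ln\varepsilon$ for every $\varepsilon>0$.

The corridor theorem [1, Theorem 7] describes the remaining case, $C(\varepsilon)=\ln\varepsilon+\eta$ with $\eta>0$. It provides functions $\psi_0\le\psi_1$ such that

1. $\int(\psi_1-\psi_0)\,dP\ge\varepsilon(e^\eta-1)$;
2. on almost every finite sample, each choice between $\psi_0$ and $\psi_1$ at the sample points is approximated arbitrarily well by a function of the class.

We give a short self-contained proof, for an arbitrary probability space and with the same constant. We adopt the convention, tacit in [1], that the existence of a function passing through given intervals at the sample points is a measurable event.

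The proof selects one function for each sample length and takes a weak limit of the resulting empirical distributions. The functions $\psi_0$ and $\psi_1$ are the endpoints of the conditional supports of this limit.

## Introduction

Let $(X,P)$ be a probability space, and let $Q(x,\alpha)$, $\alpha\in\Lambda$, be a nonempty class of measurable functions with values in $[0,1]$. The range $[0,A]$ reduces to this one on dividing $Q$ and $\varepsilon$ by $A$. Fix $\varepsilon>0$. For $x^l=(x_1,\dots,x_l)$ put
$$
Z(x^l)=\{(Q(x_1,\alpha),\dots,Q(x_l,\alpha)):\alpha\in\Lambda\},
$$
$$
Y(x^l)=Z(x^l)+(-\varepsilon/2,\varepsilon/2)^l,\qquad V(x^l)=|Y(x^l)|,
$$
where $|\cdot|$ is Lebesgue measure. Then $\varepsilon^l\le V(x^l)\le(1+\varepsilon)^l$. The *asymptotic entropy per symbol* (AES) is
$$
C=C(\varepsilon)=\lim_{l\to\infty}\frac1l\,\mathbf E\ln V(x^l),
$$
the sample being independent with distribution $P$. The limit exists by subadditivity.

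A *box* will mean a product $I=I_1\times\dots\times I_n$ of open intervals with rational endpoints, for any $n\ge1$. There are countably many boxes. We take the volumes $V$ and the sets
$$
B_I=\{x^n: Z(x^n)\cap I=\emptyset\}
$$
to be measurable for the completed product measures. In [1] this is stated only for the volumes, but the proofs there also assign probabilities to existence statements of this kind (see Lemma 4 and Theorem 7 of that paper). Note 2 below shows that some such convention is needed to obtain a measurable corridor, and what our proof gives without it.

The corridor theorem is also known as the theorem on potential nonfalsifiability [3, Chapter 16]. Its counterpart for classes of events is treated by Chervonenkis [4]. Talagrand [5] characterized the failure of uniform convergence by almost sure shattering at two constant levels on a set of positive measure. That statement concerns crossing the levels rather than approximating them, and does not relate their distance to $C$.

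The proof in [1] starts from the convergence in probability of $l^{-1}\ln V$. It then shrinks the class by an infinite random process that preserves the AES. Shannon entropy estimates for this process produce a wide corridor, and further estimates produce the narrow one. We use none of these steps. Both corridors are read off from a single measure, and only standard measure theory is needed.

The ingredients have precedents. Hatami, Janson and Szegedy [6] express the growth rate of a hereditary class of graphs as the entropy of a limit object, and use the fact that forbidden patterns have probability zero in the limit. We follow the same scheme. Mixing countably many densities is a standard device of universal coding; see, for example, [7]. Inequality (3) below is an entropy bound in the Donsker–Varadhan dual form, familiar from the proof of Sanov's theorem [8, Section 6.2].

## A limit measure that retains the AES

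We first code the points of $X$ by real numbers, so that weak limits can be taken.

For each box $I$ choose a set $B'_I\subseteq B_I$ of greatest probability in the uncompleted product $\sigma$-algebra. Then $B_I\setminus B'_I$ is null. Each $B'_I$ belongs to the $\sigma$-algebra generated by countably many measurable rectangles. List the sides of all these rectangles as $A_1,A_2,\dots$, and let
$$
\tau(x)=\sum_{j\ge1}3^{-j}\,\mathbf 1_{A_j}(x)\in[0,1]
$$
be their Marczewski function. Every $A_j$ is the $\tau$-preimage of a Borel set. Hence there are Borel sets $N_I\subseteq[0,1]^n$ with
$$
B'_I=\{x^n:(\tau(x_1),\dots,\tau(x_n))\in N_I\}. \tag{1}
$$
Let $\nu$ be the distribution of $\tau$. For every box $I$ and integer $m\ge1$ choose an open set $G_{I,m}\supseteq N_I$ with $\nu^n(G_{I,m}\setminus N_I)<1/m$.

**Lemma 1.** *There is a sequence $u_1,u_2,\dots$ in $X$ with the following properties, where $\nu_l$ is the empirical distribution of $\tau(u_1),\dots,\tau(u_l)$. Along some sequence of lengths $l\to\infty$,*

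*(a) $\lim l^{-1}\ln V(u^l)\ge C$;*

*(b) $\nu_l\to\nu$ weakly, and $\nu_l^n(S)\to\nu^n(S)$ for each of the sets $S=G_{I,m}\setminus N_I$.*

*Proof.* Draw the $u_i$ independently from $P$. For a Borel set $S\subseteq\mathbb R^n$, the difference $\nu_l^n(S)-\nu^n(S)$ is the average of the $l^n$ variables
$$
\mathbf 1_S(\tau(u_{i_1}),\dots,\tau(u_{i_n}))-\nu^n(S).
$$
Expand its square. The terms with $2n$ distinct indices have mean zero. The others are at most $1$ and form a fraction at most $\binom{2n}{2}/l$ of all terms. Thus the mean squares are summable over $l=2,4,8,\dots$, and the difference tends to zero almost surely along these lengths. Applying this to the countably many sets $G_{I,m}\setminus N_I$ and to the rational intervals, we obtain (b) almost surely.

The variables $l^{-1}\ln V(u^l)$ are uniformly bounded. By Fatou's lemma their upper limit along the same lengths has mean at least $C$, so it is at least $C$ with positive probability. Take a realization for which this and (b) both hold, and pass to a subsequence. ∎

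Fix these points and lengths. Put $J=[-\varepsilon/2,1+\varepsilon/2]$. For a bounded Borel function $\varphi$ on $[0,1]\times J$ write
$$
\hat\varphi(t)=\ln\int_J e^{\varphi(t,y)}\,dy,
$$
so that $e^{\varphi(t,y)-\hat\varphi(t)}$ is a probability density in $y$. Let $\varphi_1,\varphi_2,\dots$ be the polynomials in $(t,y)$ with rational coefficients. Then
$$
p_l(y_1,\dots,y_l)=\sum_{j\ge1}2^{-j}\prod_{i=1}^l e^{\varphi_j(\tau(u_i),y_i)-\hat\varphi_j(\tau(u_i))}
$$
is a probability density on $J^l\supseteq Y(u^l)$. It cannot exceed $1/V(u^l)$ throughout a set of volume $V(u^l)$. So there is a point $(y_{l1},\dots,y_{ll})\in Y(u^l)$ with
$$
p_l(y_{l1},\dots,y_{ll})\le 1/V(u^l). \tag{2}
$$
By the definition of $Y$, some $\alpha_l\in\Lambda$ satisfies $|Q(u_i,\alpha_l)-y_{li}|<\varepsilon/2$ for all $i\le l$. Let $\mu_l$ be the empirical distribution of the triples
$$
(t,y,z)=\bigl(\tau(u_i),\;y_{li},\;Q(u_i,\alpha_l)\bigr),\qquad i=1,\dots,l.
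$$
These lie in the compact set $[0,1]\times J\times[0,1]$. After passing to a further subsequence, $\mu_l$ therefore converges weakly to a probability measure $\mu$. Under $\mu$ the coordinate $t$ has distribution $\nu$, and $|y-z|\le\varepsilon/2$ almost surely.

Let $\kappa_t$ be the conditional distribution of $z$ given $t$ under $\mu$. Define
$$
K(t)=\operatorname{supp}\kappa_t\subseteq[0,1],\qquad W(t)=K(t)+[-\varepsilon/2,\varepsilon/2].
$$
Both sets are nonempty and compact. The function $\operatorname{dist}(y,K(t))$ is jointly Borel, since it is less than $r>0$ exactly when $\kappa_t((y-r,y+r))>0$. In particular, the set $\{(t,y):y\in W(t)\}$ and the functions $|W(t)|$, $\min K(t)$, $\max K(t)$ are Borel.

**Lemma 2.** $\displaystyle\int\ln|W(t)|\,d\nu(t)\ge C.$

*Proof.* Keep only the $j$-th term of $p_l$ in (2) and take logarithms:
$$
\int(\hat\varphi_j-\varphi_j)\,d\mu_l\ \ge\ \frac{\ln V(u^l)}{l}-\frac{j\ln2}{l}.
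$$
The integrand is continuous. Letting $l\to\infty$ and using Lemma 1(a), we get
$$
\int\hat\varphi\,d\nu-\int\varphi\,d\mu\ \ge\ C \tag{3}
$$
for every $\varphi=\varphi_j$.

Inequality (3) extends to all bounded Borel $\varphi$. Indeed, let $\rho$ be the sum of $\nu(dt)\,dy$ and the $(t,y)$-marginal of $\mu$. By the theorems of Lusin and Weierstrass, $\varphi$ is the $\rho$-almost everywhere limit of a uniformly bounded sequence $\varphi_{j_k}$. By Fubini's theorem and dominated convergence, $\hat\varphi_{j_k}\to\hat\varphi$ boundedly and $\nu$-almost everywhere. Both integrals in (3) therefore pass to the limit.

Now take $\varphi(t,y)=0$ for $y\in W(t)$ and $\varphi(t,y)=-M$ otherwise. Under $\mu$ we have $z\in K(t)$, and hence $y\in W(t)$, almost surely. So $\int\varphi\,d\mu=0$, and (3) gives
$$
\int\ln\bigl(|W(t)|+(1+\varepsilon)e^{-M}\bigr)\,d\nu(t)\ge C.
$$
Since $|W(t)|\ge\varepsilon$, we may let $M\to\infty$. ∎

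## The wide corridor

The next lemma shows that values from the sets $K(\tau(x_i))$ can be prescribed independently of one another.

**Lemma 3.** *For every $n\ge1$ and almost every $x^n$,*
$$
K(\tau(x_1))\times\dots\times K(\tau(x_n))\ \subseteq\ \overline{Z(x^n)}. \tag{4}
$$

*Proof.* Fix an $n$-dimensional box $I$. Given $n$ triples, write $\mathbf t$ and $\mathbf z$ for the vectors of their first and third coordinates.

Under $\mu_l^n$, the vector $\mathbf t$ consists of the codes of some points $u_{i_1},\dots,u_{i_n}$, and $\mathbf z$ consists of the values of the single function $Q(\cdot,\alpha_l)$ at those points. Thus $\mathbf z\in I$ implies $(u_{i_1},\dots,u_{i_n})\notin B_I$, and so $\mathbf t\notin N_I$ by (1).

The set $\{\mathbf t\in G_{I,m},\ \mathbf z\in I\}$ is open, and $\mu_l^n\to\mu^n$ weakly. By the portmanteau theorem and Lemma 1(b),
$$
\mu^n\{\mathbf t\in N_I,\ \mathbf z\in I\}
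\le\liminf_l\mu_l^n\{\mathbf t\in G_{I,m},\ \mathbf z\in I\}
\le\lim_l\nu_l^n(G_{I,m}\setminus N_I)<\frac1m .
$$
As $m$ is arbitrary,
$$
\int_{N_I}\ \prod_{i=1}^n\kappa_{t_i}(I_i)\ d\nu^n(\mathbf t)=0 .
$$
An open interval that meets $K(t)$ has positive $\kappa_t$-measure. Hence $I$ is disjoint from the left side of (4) for almost every $x^n\in B'_I$, and therefore for almost every $x^n\in B_I$.

Discard the exceptional null sets of all boxes. For each remaining $x^n$, every box that misses $Z(x^n)$ also misses the left side of (4). These boxes cover the complement of $\overline{Z(x^n)}$, which proves (4). ∎

The wide corridor of [1, Theorem 3] follows at once. We record it, although the main theorem does not depend on it.

**Theorem 1.** *In the setting of the Introduction, let $K_0(x)=K(\tau(x))+(-\varepsilon/2,\varepsilon/2)$. Then*

1. *$|K_0(x)|\ge\varepsilon$;*
2. *$\int\ln|K_0(x)|\,dP=C$;*
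3. *$K_0(x_1)\times\dots\times K_0(x_n)\subseteq Y(x^n)$ for every $n$ and almost every $x^n$.*

*Proof.* The first property is clear. The third follows by adding the open cube $(-\varepsilon/2,\varepsilon/2)^n$ to both sides of (4). It implies $V(x^n)\ge\prod_i|K_0(x_i)|$ almost surely, whence $C\ge\int\ln|K_0|\,dP$.

The set $K_0(x)$ is bounded and its components have length at least $\varepsilon$, so it is a finite union of intervals. It therefore has the same length as its closure $W(\tau(x))$, and Lemma 2 gives the opposite inequality. ∎

## The narrow corridor

**Theorem 2.** *In the setting of the Introduction, suppose that $C(\varepsilon)=\ln\varepsilon+\eta$ with $\eta>0$. Then there are measurable functions $\psi_0,\psi_1:X\to[0,1]$ such that*

1. *$\psi_0\le\psi_1$;*
2. *$\int(\psi_1-\psi_0)\,dP\ge\varepsilon(e^\eta-1)$;*
3. *for every $n\ge1$, almost every $x^n$ has the following property: for all $\omega\in\{0,1\}^n$ and all $\delta>0$ there is $\alpha\in\Lambda$ with*
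$$
|Q(x_i,\alpha)-\psi_{\omega_i}(x_i)|<\delta,\qquad i=1,\dots,n. \tag{5}
$$

*Proof.* Put
$$
\psi_0(x)=\min K(\tau(x)),\qquad \psi_1(x)=\max K(\tau(x)).
$$
Property 1 is clear. Since $|W(\tau(x))|\le\psi_1(x)-\psi_0(x)+\varepsilon$, Jensen's inequality and Lemma 2 give
$$
\int(\psi_1-\psi_0+\varepsilon)\,dP\ \ge\ \exp\int\ln|W(t)|\,d\nu(t)\ \ge\ e^{C}=\varepsilon e^{\eta}.
$$
This is property 2. Whenever (4) holds, all $2^n$ vectors $(\psi_{\omega_i}(x_i))_{i\le n}$ lie in $\overline{Z(x^n)}$. This is property 3. ∎

**Note 1.** Let
$$
\Delta(x^l)=\sup_\alpha\Bigl|\mathbf E\,Q(x,\alpha)-\frac1l\sum_{i\le l}Q(x_i,\alpha)\Bigr|.
$$
Apply (5) to a sample $(x^l,\tilde x^l)$ of length $2l$, choosing $\psi_1$ on the first half and $\psi_0$ on the second. Almost surely,
$$
\Delta(x^l)+\Delta(\tilde x^l)\ge\frac1l\sum_{i\le l}\bigl(\psi_1(x_i)-\psi_0(\tilde x_i)\bigr).
$$
If $\Delta$ is measurable, it follows that $\mathbf E\,\Delta(x^l)\ge\varepsilon(e^\eta-1)/2$ for every $l$. As $\Delta\le1$, uniform convergence in probability fails.

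**Note 2.** Measurability of the volumes alone does not guarantee a measurable corridor. Take $X=[0,1]$ with Lebesgue measure and a nonmeasurable set $T\subseteq X$. Consider the functions that equal $1/2$ outside a finite set and take values in $[0,1/2]$ on $T$ and in $[1/2,1]$ off $T$. For every $\varepsilon$, the volume depends only on which sample points coincide, and it equals $(1/2+\varepsilon)^l$ when they are distinct. So it is measurable, and $\varepsilon(e^\eta-1)=1/2$. But properties 2 and 3 force $\psi_0=\frac12\mathbf 1_{X\setminus T}$ almost everywhere.

Our proof uses the measurability of $B_I$ only to pass from $B'_I$ to $B_I$ in Lemma 3. If only the volumes are measurable, it still yields measurable $\psi_0,\psi_1$ with properties 1 and 2. Moreover, for all $n,\omega,\delta$, the samples on which (5) has no solution form a set of inner probability zero.

To see this, suppose that this set had a measurable subset of positive probability. On a smaller such subset, the vector $(\psi_{\omega_i}(x_i))_{i\le n}$ would lie in one fixed box $I$ with sides shorter than $\delta$. That subset would be contained in $B_I$, and hence, by the maximality of $B'_I$, in $B'_I$ up to a null set. This contradicts the proof of Lemma 3, which shows that $I$ misses the left side of (4) almost everywhere on $B'_I$.
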